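# Granger-unfaithfulness and the codimension of missed links in network reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear dynamic networks with direct feedthroughs and no algebraic loops can be reconstructed from their spectrum without false positives. The Granger-Embedding Mixed Delay (GEMD) algorithm does so, and its false negatives are confined to a zero-measure set of parameters. This leaves open how many links can be lost on that set, and how many scalar coincidences it takes to lose them. We study this question for networks on $n$ nodes whose links have $p\ge1$ free lagged numerator coefficients. On every graph, the parameters at which GEMD misses $M$ links have codimension at least $M/n$. For $M\le(n-3)\lfloor n/3\rfloor$ and any model orders, we construct a family of codimension at most $\lceil M/n\rceil+1$ on which every method without false positives misses $M$ links. In particular, one scalar equation can hide $n-3$ links of arbitrary order. This phenomenon has a sharp threshold that can be read from the spectrum. If the prediction errors at the receiving nodes have variance inflation factors at most $\nu<9$, the codimension is at least a positive constant, depending only on $\nu$, times $pM$. For every $\nu>9$ the construction applies.

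## I. Introduction

Recovering the interconnections of a dynamic system from passively recorded signals is a recurring task in economics, biology and engineering. The usual model is a directed graph whose nodes are the signals and whose links are transfer functions. When every link is strictly causal, Granger's test and related methods recover the graph [2], [3], [4]. Direct feedthroughs make identifiability more delicate [5], because networks with different topologies can then have the same spectrum [1], [7].

Dimovska and Materassi showed that false positives can still be avoided if there are no algebraic loops [6]. In [1] they introduce the GEMD algorithm and a condition, Granger-faithfulness, under which it has no false negatives either. They justify the condition by a zero-measure theorem, modeled on those for static graphical models [8], [9]. They also give a three-node example in which one cancellation forces the loss of one link.

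A zero-measure theorem does not distinguish a hypersurface, which a slowly drifting system can cross, from a set that requires thousands of parameters to be tuned at once. Nor does it distinguish the loss of one link from the loss of nearly all of them. For dynamic networks a much stronger statement looks plausible. Cancelling a transfer function seems to require one equation per coefficient, so losing $M$ links with $p$ lagged coefficients each should take about $pM$ coincidences.

The closest geometric results concern static Gaussian models. Uhler et al. [10] bound the volume of nearly unfaithful parameters. Lin et al. [11] and Draisma [12] study the singularities of individual unfaithfulness hypersurfaces. Drton et al. [13] ask which further independences follow from one accidental independence. The polynomial (5) on which our construction rests occurs in their Example 3.7, as a common factor of two minors of a covariance matrix. For partially measured state-space models, Gill and Li [14] find the equivalent network that overlaps least with the true one. There the ambiguity comes from unobservability, whereas here every node is measured. We know of no earlier bound on codimension that grows with the number of missed links.

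Our first contribution is a construction showing that the plausible statement above is false. One equation among the feedthrough gains and noise levels of three nodes hides $n-3$ links, whatever their order. For $k\le n/3$, $k$ such equations hide $k(n-3)$ links. No method without false positives avoids these losses.

The second contribution is a nearly matching bound. For every graph and every $p\ge1$, a family of codimension $k$ cannot make GEMD miss more than $kn$ links. Together, the two results determine the worst-case codimension up to an additive one, in the range $M\le(n-3)\lfloor n/3\rfloor$.

The third contribution identifies when the plausible statement holds. It holds, up to a constant factor, if the variance inflation factors of the prediction errors at the receiving nodes are bounded by some $\nu<9$. It fails for every bound $\nu>9$. For a restricted class of graphs with finite impulse response links, we also find the best constant factor, which is $(3-\sqrt\nu)/2$.

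Section II gives the model and the problem. Section III contains the construction, Section IV the general bound, and Section V the threshold. Two of the proofs are in the Appendix.

## II. Background and Problem Statement

We use the Linear Dynamic Influence Models (LDIMs) of [1]. Let $\mathbb E=\{|z|\ge1\}\cup\{\infty\}$, and call a real-rational function *stable* if it has no pole in $\mathbb E$.

**Definition 1 (Recursive LDIM).** A recursive LDIM on $V=\{1,\dots,n\}$ is a model
$$y=H(z)y+F(z)u,$$
where $u$ is white with identity covariance and the following hold.

- $H$ is stable with zero diagonal, and no principal minor of $I-H$ vanishes on $\mathbb E$.
- $F=\operatorname{diag}(F_1,\dots,F_n)$ and $F^{-1}$ are stable, and $\sigma_j:=F_j(\infty)>0$.
- The nonzero entries of $H(\infty)$ form an acyclic graph.

The model has a link $(i,j)$, with *tail* $i$ and *head* $j$, if $H_{ji}\ne0$. Its skeleton is the undirected graph of its links.

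A reconstruction method maps the power spectral density of $y$ to a graph. It is *free of false positives* if, for every recursive LDIM of any order, it joins only nodes that are adjacent in the skeleton. GEMD has this property [1].

**Definition 2 (Parameters).** Let $G=(V,E_1,E_2)$ be a graph without self-loops, with disjoint sets $E_1$ of single-headed links and $E_2$ of double-headed links, where $E_1$ is acyclic. Fix orders $p\ge1$ and $n_2,n_3,n_4\ge0$. For $(i,j)\in E_1\cup E_2$ let
$$H_{ji}(z)=\frac{\beta_0+\beta_1z^{-1}+\dots+\beta_pz^{-p}}{1+\alpha_1z^{-1}+\dots+\alpha_{n_2}z^{-n_2}},$$
with $\beta_0=0$ on $E_2$. The other entries of $H$ are zero. Each $F_j$ is a ratio of polynomials in $z^{-1}$ of degrees at most $n_3$ and $n_4$, with constant terms $\sigma_j>0$ and $1$. Every link and every node has its own coefficients, and $\theta$ collects them all.

The set $\Theta$ consists of those $\theta$ for which no denominator, no numerator of an $F_j$, and no principal minor of $I-H$ vanishes on $\mathbb E$. A parameter is *static* if all coefficients of negative powers of $z$ are zero.

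This is the parametrization of [1]. The set $\Theta$ is open and contains every static parameter. We number the nodes so that $i<j$ for all $(i,j)\in E_1$.

For $S\subseteq V\setminus\{j\}$, consider the Wiener filter that estimates $y_j(t)$ from $y_S(t)$ and the strict past of all nodes. Let $W_{ji|S}(z)$ be the part of this filter that acts on the strict past of $y_i$. GEMD treats each pair $\{i,j\}$ in two steps.

1. It looks for a set $S\ni i$ for which the coefficient of $y_i(t)$ is zero. If there is none, it draws an undirected edge.
2. Otherwise it draws an arrow from $i$ to $j$ unless $W_{ji|S}=0$ for some $S$, and likewise from $j$ to $i$.

Our results hold whether or not the sets in the second step may contain $i$.

**Definition 3 (Missed and hidden links).** A link $(i,j)$ of $G$ is *missed* at $\theta$ if $H_{ji}\neq0$ and GEMD draws neither the undirected edge nor the arrow from $i$ to $j$. It is *hidden* if $W_{ji|S}=0$ for some $S\subseteq V\setminus\{j\}$.

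Every missed link is hidden.

**Definition 4 (Variance inflation factor [15]).** Let $\Sigma$ be the covariance of the one-step prediction error of $y$. The variance inflation factor of node $j$ is $\nu_j=\Sigma_{jj}(\Sigma^{-1})_{jj}\ge1$.

The spectrum determines $\nu_j$, and rescaling the signals does not change it. The other prediction errors explain a fraction $1-1/\nu_j$ of the variance of the $j$-th one.

For $M\ge1$ and $1\le\nu\le\infty$, let $\operatorname{Miss}(M,\nu)$ be the set of $\theta\in\Theta$ with at least $M$ missed links whose heads satisfy $\nu_j\le\nu$. Define $\operatorname{Hid}(M,\nu)\supseteq\operatorname{Miss}(M,\nu)$ in the same way from hidden links. The choice $\nu=\infty$ imposes no restriction.

### Problem Statement: Codimension of False Negatives

**Find how small the codimension of $\operatorname{Miss}(M,\nu)$ in $\Theta$ can be, and whether another method free of false positives can do better than GEMD.**

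### A. Dimension and rank

All the sets above are semialgebraic, by the Tarski–Seidenberg theorem. We use the following standard facts about such sets [16, Section 2.8 and Theorem 9.3.2].

- Dimension is preserved by semialgebraic injections, and the dimension of a finite union is the largest of the dimensions.
- If a projection of a set has dimension at most $d_1$ and all fibers have dimension at most $d_2$, the set has dimension at most $d_1+d_2$.
- A set that lies locally in smooth submanifolds of codimension $k$ has codimension at least $k$.

The empty set has infinite codimension. We write $e_l$ for the standard basis vectors, $g(l)$ for the coordinates of a vector $g$, and $|g|$ for its Euclidean norm. The next lemma is a classical rank bound (see [17]).

**Lemma II.1.** Let $T$ be an $m\times m$ matrix with nonzero rows $t_j$, and suppose $t_j(j)\ge\delta|t_j|$ for all $j$, where $\delta>0$. Then $\operatorname{rank}T\ge\delta^2m$.

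*Proof.* Let $\Pi$ be the orthogonal projector onto the row space. Then $\delta|t_j|\le\langle t_j,\Pi e_j\rangle\le|t_j||\Pi e_j|$, and $\operatorname{rank}T=\sum_j|\Pi e_j|^2$. ∎

### B. Wiener filters as finite-dimensional projections

Put
$$A(z)=F(z)^{-1}(I-H(z))=\sum_{h\ge0}A_hz^{-h},$$
so that $A(z)y=u$. The matrix $A_0$ belongs to the set $\mathcal A$ of lower triangular matrices with positive diagonal whose entry in position $(j,i)$, $j\ne i$, vanishes unless $(i,j)\in E_1$.

Let $w_l$ be the $l$-th column of $A_0$ and $x_l^T$ the $l$-th row of $A_0^{-1}$. These are dual bases of $\mathbb R^n$. Let $P_S$ be the orthogonal projector onto
$$\{x_l:l\in S\}^\perp=\operatorname{span}\{w_l:l\notin S\}.$$
For $j\notin S$ define
$$r_{j,S}=P_Sx_j,\qquad q_{j,S}=r_{j,S}/|r_{j,S}|.$$
The vector $r=r_{j,S}$ is nonzero and satisfies
$$\langle r,x_j\rangle=|r|^2,\qquad\langle r,w_j\rangle=1,\qquad\langle r,w_l\rangle=0\quad\text{for }l\notin S\cup\{j\}.\tag{1}$$
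Triangularity gives $q_{j,\{1,\dots,j-1\}}=e_j$.

**Lemma II.2.** The error in estimating $y_j(t)$ from $y_S(t)$ and the strict past is $r_{j,S}^Tu(t)$. Moreover,
$$W_{ji|S}(z)=-r_{j,S}^T\,(A(z)-A_0)\,e_i,\qquad\nu_j=|x_j|^2|w_j|^2.\tag{2}$$

*Proof.* Since $A$ and $A^{-1}$ are stable, the strict pasts of $y$ and $u$ span the same closed subspace. The one-step prediction error is therefore $\varepsilon(t)=A_0^{-1}u(t)$, with components $x_l^Tu(t)$. Hence $\Sigma=A_0^{-1}A_0^{-T}$, which gives the formula for $\nu_j$.

Adding $y_S(t)$ to the strict past adds the span of $\varepsilon_S(t)$, which is orthogonal to it. The estimation error is thus $r_{j,S}^Tu=r_{j,S}^TA(z)y$. The filter is unique because the spectrum is positive definite, so its coefficients can be read from this expression. ∎

**Observation 1.** If $H_{ji}=0$ and $i\ne j$, then $W_{ji|S}=0$ for $S=\{1,\dots,j-1\}$. So the second step of GEMD, applied to all ordered pairs and all sets $S\not\ni j$, returns exactly the links of $G$ that are not hidden, with their orientations. Our bounds for $\operatorname{Hid}(M,\nu)$ therefore also apply to this oriented reconstruction.

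## III. Ill-posedness from few coincidences

The vector $r_{j,S}$ in (2) depends only on $A_0$. If its $j$-th coordinate is zero, the lagged coefficients of all links entering $j$ drop out of the filter together. A triangle of feedthroughs can produce this zero.

**Example III.1.** Let $y_4,\dots,y_n$ be source nodes, and let $\xi=\sum_{i\ge4}H_{2i}(z)y_i$ with arbitrary stable $H_{2i}$. Consider
$$y_1=u_1,\qquad y_2=\sqrt2\,y_1+\xi+u_2,\qquad y_3=\sqrt2\,y_2-y_1+u_3.\tag{3}$$
Substitution shows that the same signals satisfy
$$\begin{aligned}
y_3&=\sqrt2\,\xi+(u_1+\sqrt2u_2+u_3),\\
y_2&=\tfrac1{\sqrt2}\,y_3+\tfrac1{\sqrt2}(u_1-u_3),\\
y_1&=\tfrac1{\sqrt2}\,y_2-\tfrac14\,y_3-\tfrac{\sqrt2}4\,\xi+\tfrac14(u_1-\sqrt2u_2+u_3).
\end{aligned}\tag{4}$$
The three noises in parentheses are mutually uncorrelated, so (4) is a recursive LDIM. In it, node $2$ is adjacent to none of the sources. A method free of false positives must therefore miss $n-3$ of the $n$ links of (3).

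In the triangle of (3), the numbers $|x_l|^2$ are $1,3,4$ and the numbers $|w_l|^2$ are $4,3,1$, provided the $H_{2i}$ are strictly causal. The variance inflation factors are then $4,9,4$.

Only one relation among the numbers in (3) matters. Call three nodes, labeled $1,2,3$ for the moment, a *feedthrough triangle* if $(1,2)$, $(2,3)$ and $(1,3)$ are single-headed links. Node $2$ is its *middle node*. With $a=H_{21}(\infty)$, $b=H_{32}(\infty)$ and $c=H_{31}(\infty)$, the relation is
$$\sigma_1^2\,c\,(c+ab)+\sigma_3^2=0.\tag{5}$$
It is incompatible with the path cancellation $c=-ab$ used in [1].

The passage from (3) to (4) is the familiar reordering of a recursive vector autoregression [18]. We need to know that it respects the stability requirements of Definition 1.

**Lemma III.2.** Every static parameter has a neighborhood in $\Theta$ on which the following holds. For any total order $\prec$ of $V$, let $Q$ be the matrix with rows $q_{j,\{l:\,l\prec j\}}^T$, and let $B=QA$. Then $y$ is also the output of a recursive LDIM with $H'_{ji}=-B_{ji}/B_{jj}$ for $i\ne j$.

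*Proof.* The rows of $Q$ are the Gram–Schmidt orthonormalization of the $x_j$ in the order $\prec$. So $Q$ is orthogonal and depends continuously on $\theta$. By (1), $B(\infty)=QA_0$ is triangular in the order $\prec$, with positive diagonal.

At a static parameter, $B$ is constant and all its principal minors are positive. The set $\mathbb E$ is compact and there are finitely many orders. Hence no principal minor of any such $B$ vanishes on $\mathbb E$ at nearby parameters.

Put $F'_j=1/B_{jj}$, $H'=I-F'B$ and $u'=Qu$. Then $y=H'y+F'u'$, and all conditions of Definition 1 hold. ∎

**Theorem III.3 (Hiding many links).** Let $E_1$ consist of $k$ disjoint feedthrough triangles. Let every link of $E_2$ end at the middle node of a triangle and start outside that triangle. Fix any orders as in Definition 2. Let $Z\subset\Theta$ be the set on which (5) holds in each triangle and all links of $G$ are nonzero.

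(a) $Z$ is a nonempty smooth manifold of codimension $k$. At each of its points, GEMD misses every link of $E_2$.

(b) For every $\nu>9$, $Z$ has a nonempty relatively open subset on which all variance inflation factors are below $\nu$, and on which no method free of false positives joins the endpoints of any link of $E_2$.

The largest admissible $E_2$ has $k(n-3)$ links.

*Proof.* The $k$ equations involve disjoint sets of variables, and each has a nonzero derivative in its own $\sigma_3$. So $Z$ is a manifold of codimension $k$, provided it is nonempty. Let $\theta^\circ$ be the static parameter with all $\sigma_j=1$ and with the gains of (3) in every triangle. Giving the links of $E_2$ small nonzero coefficients produces points of $Z$ arbitrarily close to $\theta^\circ$.

(a) The matrix $A_0$ is block diagonal, with one block for each triangle and one for each remaining node. In a triangle, the prediction errors satisfy
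$$\varepsilon_3=(c+ab)\sigma_1u_1+b\sigma_2u_2+\sigma_3u_3,\qquad\varepsilon_3-b\,\varepsilon_2=c\,\sigma_1u_1+\sigma_3u_3.$$
Equation (5) says that these two variables are uncorrelated. It also forces $b\ne0$. The residual of $\varepsilon_2$ on $\varepsilon_3$ is therefore $\varepsilon_2-\varepsilon_3/b$, and
$$r_{2,\{3\}}=-(c\,\sigma_1e_1+\sigma_3e_3)/b.$$
Nodes $1$ and $3$ have no parents outside their triangle. Hence
$$r_{2,\{3\}}^TA(z)\,e_i=0\quad\text{for every }i\text{ outside the triangle.}\tag{6}$$

Let $(i,2)\in E_2$. The first step of GEMD succeeds with $S=\{i\}$, because $\varepsilon_i$ and $\varepsilon_2$ are uncorrelated. By (2) and (6), the second step succeeds with $S=\{3\}$. So the link is missed.

(b) At $\theta^\circ$ all variance inflation factors are at most $9$. Intersect $Z$ with an open neighborhood of $\theta^\circ$ on which they are below $\nu$ and Lemma III.2 applies.

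Let $(i,j)\in E_2$. Order the nodes block by block. Reverse the order inside the triangle of $j$. If $i$ is a middle node, reverse its triangle too. Keep the original order in the other blocks.

By (6), $B_{ji}=0$. If $i$ is a middle node, (6) also gives $B_{ij}=0$. Otherwise the $i$-th rows of $B$ and $A$ agree, and $A_{ij}=0$ because $(j,i)$ is not a link of $G$. Thus a recursive LDIM with the same spectrum has $i$ and $j$ nonadjacent. ∎

## IV. Codimension of the false negatives

We now show that no graph is substantially worse than those of Theorem III.3.

**Theorem IV.1 (Codimension bound).** Let the graph $G$ on $n$ nodes and the orders be as in Definition 2, so that $p\ge1$.

(a) $\operatorname{codim}\operatorname{Hid}(M,\infty)\ge M/n$.

(b) If all in-degrees and out-degrees of $G$ are at most $\Delta$, and $\nu<\infty$, then $\operatorname{codim}\operatorname{Hid}(M,\nu)\ge M/(4\nu^3\Delta)$.

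For $M=1$, part (a) recovers the fact that false negatives have zero measure. The proof counts separately the conditions on the lagged coefficients and the conditions on $A_0$.

### A. Conditions on the lagged coefficients

A *pattern* consists of a set $L$ of $M$ links, a set $S_{ij}\not\ni j$ for each $(i,j)\in L$, and an integer $\rho_i\in\{0,\dots,n\}$ for each node. Put $J_i=\{j:(i,j)\in L\}$ and
$$Q_i=\big(q_{j,S_{ij}}(l)\big)_{j,l\in J_i}.$$
An empty matrix has rank zero. Let $X\subseteq\mathcal A$ be the set of $A_0$ for which $\operatorname{rank}Q_i=\rho_i$ for all $i$, and $\nu_j\le\nu$ for all heads of links in $L$.

**Lemma IV.2.** The codimension of $\operatorname{Hid}(M,\nu)$ is at least the minimum, over patterns with $X\ne\emptyset$, of
$$\operatorname{codim}_{\mathcal A}X+p\sum_i\rho_i.$$

*Proof.* We first change coordinates. The $\sigma_j$ and the coefficients $\beta_0$ correspond bijectively to $A_0\in\mathcal A$. Let $\zeta$ collect the denominators of the links and the remaining coefficients of $F$. For a link $(i,l)$,
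$$A_{li}(z)=-(\beta_0+\dots+\beta_pz^{-p})\,g(z),$$
where $g$ is determined by $(A_0,\zeta)$ and $g(\infty)=1/\sigma_l\neq0$. For fixed $(A_0,\zeta)$, the map from $(\beta_1,\dots,\beta_p)$ to $((A_1)_{li},\dots,(A_p)_{li})$ is therefore an affine bijection. We use the latter numbers as coordinates. The diagonal entries $(A_h)_{ii}$ are determined by $(A_0,\zeta)$.

Every point of $\operatorname{Hid}(M,\nu)$ has a pattern with $A_0\in X$ and $W_{ji|S_{ij}}=0$ for all $(i,j)\in L$. There are finitely many patterns, so we may fix one. Fix also $A_0\in X$ and $\zeta$. By (2), for each node $i$ and each $h=1,\dots,p$,
$$\sum_{l:\,(i,l)\in E_1\cup E_2}q_{j,S_{ij}}(l)\,(A_h)_{li}=-q_{j,S_{ij}}(i)\,(A_h)_{ii},\qquad j\in J_i.$$
The matrix of this affine system contains $Q_i$, so its rank is at least $\rho_i$. Different pairs $(i,h)$ involve disjoint unknowns. The fiber over $(A_0,\zeta)$ thus has codimension at least $p\sum_i\rho_i$, and the fiber bound of Section II-A finishes the proof. ∎

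### B. Conditions on the feedthroughs

Lemma IV.2 gives no conditions on the lagged coefficients of a tail with $Q_i=0$. We must show that a large zero block is itself expensive. Counting its entries is not enough: in Theorem III.3, the off-diagonal entries vanish identically.

**Lemma IV.3.** Let $J\subseteq V$, and let a set $S_j\not\ni j$ be given for each $j\in J$.

(a) The set of $A_0$ with $r_{j,S_j}(l)=0$ for all $j,l\in J$ has codimension at least $|J|$ in $\mathcal A$.

(b) For $\nu<\infty$, the set of $A_0$ with $r_{j,S_j}(j)=0$ and $\nu_j\le\nu$ for all $j\in J$ has codimension at least $|J|/(4\nu^3)$ in $\mathcal A$.

*Proof.* See Appendix A. For (a), we show that every nonzero perturbation of the diagonal entries of $A_0$ indexed by $J$ changes the zero block to first order. ∎

*Proof of Theorem IV.1.* Fix a pattern with $X\ne\emptyset$. Let $k=\operatorname{codim}_{\mathcal A}X$, and let $t$ be the number of nodes with $\rho_i\ge1$. Since $p\ge1$, the quantity in Lemma IV.2 is at least $k+t$.

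(a) If $\rho_i=0$, then $Q_i=0$ on $X$, and Lemma IV.3(a) gives $|J_i|\le k$. Each of the other $t$ nodes has $|J_i|\le n$. Hence $M=\sum_i|J_i|\le n(k+t)$.

(b) Let $J$ be the union of the $J_i$ with $\rho_i=0$. For each $j\in J$, choose one such $i$ with $j\in J_i$, and put $S_j=S_{ij}$. Lemma IV.3(b) gives $|J|\le4\nu^3k$. Every link of $L$ has its head in $J$ or its tail among the $t$ other nodes. Hence $M\le\Delta(|J|+t)\le4\nu^3\Delta(k+t)$. ∎

**Corollary IV.4.** Let $n\ge4$, $1\le M\le(n-3)\lfloor n/3\rfloor$ and $9<\nu\le\infty$. For all orders with $p\ge1$,
$$\Big\lceil\frac Mn\Big\rceil\le\min_G\ \operatorname{codim}\operatorname{Miss}(M,\nu)\le\Big\lceil\frac M{n-3}\Big\rceil\le\Big\lceil\frac Mn\Big\rceil+1,$$
where $G$ ranges over the graphs on $n$ nodes in Definition 2. On a suitable graph, every method free of false positives misses at least $M$ links on a manifold of codimension $\lceil M/(n-3)\rceil$.

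*Proof.* Apply Theorem IV.1(a), and Theorem III.3 with $k=\lceil M/(n-3)\rceil\le\lfloor n/3\rfloor$. The last inequality follows from $\frac M{n-3}-\frac Mn=\frac{3M}{n(n-3)}\le1$. ∎

For fixed $\nu>9$ and $\Delta\ge2$, the order $M/\Delta$ in Theorem IV.1(b) is also attained. In Theorem III.3, give each middle node $\Delta-1$ sources of its own. Then $k$ equations hide $k(\Delta-1)$ links.

## V. A threshold in the variance inflation factor

The middle node of Example III.1 has variance inflation factor $9$. We show that no arrangement of feedthroughs, however large, produces the same effect with a smaller value. Put
$$\delta(\nu)=\frac{3-\sqrt\nu}{1+\sqrt\nu}.$$
This function is decreasing, and it is positive exactly for $\nu<9$.

### A. Detection of a single link

**Lemma V.1.** For every $A_0\in\mathcal A$ and every $S\not\ni j$, we have $q_{j,S}(j)\ge\delta(\nu_j)$.

*Proof.* Let $\gamma=\sqrt{\nu_j}=|x_j||w_j|$ and $v=x_j/|x_j|+w_j/|w_j|$. Since $\langle x_j,w_j\rangle=1$, we have $|v|^2=2+2/\gamma$.

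By (1), the numbers $\langle q_{j,S},x_j\rangle$ and $\langle q_{j,S},w_j\rangle$ are positive and have product $1$. The inequality of arithmetic and geometric means gives $\langle q_{j,S},v\rangle\ge2/\sqrt\gamma$. The same holds for $e_j=q_{j,\{1,\dots,j-1\}}$. Adding these two inequalities and applying Cauchy–Schwarz,
$$\frac{16}\gamma\le|q_{j,S}+e_j|^2\,|v|^2=\big(2+2q_{j,S}(j)\big)\Big(2+\frac2\gamma\Big).$$
Thus $1+q_{j,S}(j)\ge4/(1+\gamma)$, which is the claim. ∎

The value $9$ reflects the classical bound $\langle Pv,P'v\rangle\ge-|v|^2/8$ for two orthogonal projectors (see [19]).

The lemma gives a guarantee for individual networks that needs no faithfulness assumption and is uniform over all conditioning sets. Write $\tilde A=A-A_0$. Let $d_{ji}$ be the $H_2$ distance from $\tilde A_{ji}$ to the real linear span of the other entries of the $i$-th column of $\tilde A$.

**Proposition V.2.** If $\nu_j<9$, then for every $S\not\ni j$,
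$$\|W_{ji|S}\|_2\ge\delta(\nu_j)\,d_{ji}\,|r_{j,S}|,$$
where $|r_{j,S}|$ is the standard deviation of the estimation error. In particular, a link $(i,j)$ with $\nu_j<9$ and $d_{ji}>0$ is not hidden.

*Proof.* By (2), $-W_{ji|S}/|r_{j,S}|=\sum_lq_{j,S}(l)\tilde A_{li}$. The coefficient of $\tilde A_{ji}$ is at least $\delta(\nu_j)$ by Lemma V.1. ∎

The last conclusion fails at $\nu_j=9$. In Example III.1 with white sources and strictly causal $H_{2i}$, the distance $d_{2i}=\|H_{2i}\|_2$ can be arbitrarily large, and the link is still hidden.

### B. Codimension below the threshold

Say that $G$ has *no long sibling paths* if no two children of a common node are joined by a directed path of two or more single-headed links. Here children are taken with respect to both kinds of links.

**Theorem V.3 (Below the threshold).** Let $1\le\nu<9$. For every graph and all orders as in Definition 2,
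$$\operatorname{codim}\operatorname{Hid}(M,\nu)\ge p\,\big\lceil\delta(\nu)^2M\big\rceil.\tag{7}$$
If $G$ has no long sibling paths, then
$$\operatorname{codim}\operatorname{Hid}(M,\nu)\ge p\,\Big\lceil\frac{3-\sqrt\nu}2\,M\Big\rceil.\tag{8}$$

*Proof.* Fix a pattern and a point of its set $X$. The rows of $Q_i$ have norm at most $1$, and by Lemma V.1 its diagonal entries are at least $\delta(\nu)$. Lemma II.1 gives $\rho_i\ge\delta(\nu)^2|J_i|$. Summing over $i$ and applying Lemma IV.2 proves (7). Appendix B shows that $\rho_i\ge\frac12(3-\sqrt\nu)|J_i|$ when there are no long sibling paths, and (8) follows in the same way. ∎

Setting $M$ double-headed links to zero takes $pM$ equations. For fixed $\nu<9$, hiding links therefore costs a fixed fraction of what it costs to remove them. For $\nu>9$, Corollary IV.4 gives a cost of about $M/n$, independent of $p$.

The next example shows that the factor in (8) cannot be increased.

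**Example V.4.** Let $1<\nu<9$, and take $n_2=0$, so that the links have finite impulse responses. Choose integers $1\le d<m$ with $d/m\le(\sqrt\nu-1)/2$. By the Schur–Horn theorem [20], there is an orthogonal projector of rank $d$ in $\mathbb R^m$ with constant diagonal $d/m$. Write it as $RR^T$, where $R^TR=I_d$.

Take groups of nodes $K$, $J$ and $S$, of sizes $d$, $m$ and $d$. Include all single-headed links from $K$ to $J$, from $J$ to $S$, and from $K$ to $S$. Add $N$ sources, each with a double-headed link to every node of $J$. This graph is acyclic and has no long sibling paths.

Fix the noise filters of $K\cup J\cup S$ to be $1$, and fix the single-headed links to be the constant gains for which
$$\varepsilon_K=u_K,\qquad\varepsilon_J=\sqrt2R\,\varepsilon_K+u_J,\qquad\varepsilon_S=\sqrt2R^T\varepsilon_J-\varepsilon_K+u_S.$$
This imposes a number $C$ of equations that does not depend on $N$. For $j\in J$ we have $|x_j|^2=|w_j|^2=1+2d/m$, so $\nu_j\le\nu$.

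Here $\varepsilon_S=u_K+\sqrt2R^Tu_J+u_S$ has covariance $4I$, and $\operatorname{Cov}(\varepsilon_J,\varepsilon_S)=2\sqrt2R$. The residual of $\varepsilon_J$ on $\varepsilon_S$ is therefore
$$\varepsilon_J-\tfrac1{\sqrt2}R\,\varepsilon_S=(I-RR^T)u_J+\tfrac1{\sqrt2}R(u_K-u_S).$$

For each source and each lag $h=1,\dots,p$, require the vector of the $m$ coefficients $\beta_h$ to lie in the range of $R$. These are $Np(m-d)$ linear equations. By (2), $W_{ji|S}=0$ for every source $i$ and every $j\in J$. The first step of GEMD also succeeds, since $\varepsilon_i$ and $\varepsilon_j$ are uncorrelated.

No row of $R$ is zero, so all $M=Nm$ links from the sources are nonzero on a dense open subset of this family. There they are all missed. Hence
$$\frac{\operatorname{codim}\operatorname{Miss}(M,\nu)}{pM}\le1-\frac dm+\frac C{pNm}.$$
Letting $N\to\infty$, and then $d/m\to(\sqrt\nu-1)/2$, the right side tends to $(3-\sqrt\nu)/2$.

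## VI. Conclusion

For networks whose links have at least one free lagged numerator coefficient, the zero-measure guarantee for GEMD can be made quantitative: missing $M$ links takes at least $M/n$ coincidences. For $M\le(n-3)\lfloor n/3\rfloor$, no method free of false positives improves the worst-case bound $\lceil M/n\rceil$ by more than one, however rich the dynamics. Rich dynamics do help when the variance inflation factors are bounded by some $\nu<9$. The cost then grows in proportion to $pM$, and the value $9$ is sharp.

Three limitations remain. The lower bounds use $p\ge1$ and do not cover purely static model classes. For general graphs below the threshold, we only place the best constant factor between $\delta(\nu)^2$ and $(3-\sqrt\nu)/2$. Finally, all statements concern the exact spectrum, as does the consistency analysis in [1].

## VII. Appendix

### A. Proof of Lemma IV.3

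**Derivative of the residual.** Fix $j\notin S$, and write $r=r_{j,S}$ and $P=P_S$. The vector $r$ is a smooth function of $A_0$. Let $D=\operatorname{diag}(d_1,\dots,d_n)$, and let a dot denote the derivative along $A_0+sD$ at $s=0$. This curve stays in $\mathcal A$ for small $s$. We claim that
$$\dot r=\sum_ld_l\Big[\langle r,x_l\rangle\,(I-P)e_l-r(l)\,Px_l\Big].\tag{9}$$

Write $r=A_0\eta$, so that $\eta(l)=\langle r,x_l\rangle$. Along the whole curve, $\eta$ vanishes on $S$. Hence $A_0\dot\eta$ lies in the range of $P$, and $\dot r=D\eta+A_0\dot\eta$ gives
$$(I-P)\dot r=(I-P)D\eta.$$

For $l\notin S$, the number $\langle r,w_l\rangle$ is constant by (1), so $\langle\dot r,w_l\rangle=-d_lr(l)$. Expand $\dot r=\sum_l\langle\dot r,w_l\rangle x_l$ and apply $P$. Since $Px_l=0$ for $l\in S$,
$$P\dot r=-\sum_ld_l\,r(l)\,Px_l.$$
Adding the two components proves (9).

**Part (a).** Consider the map $A_0\mapsto(r_{j,S_j}(l))_{j,l\in J}$ at one of its zeros. We show that its differential is injective on the diagonal matrices supported on $J$.

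Suppose that such a matrix $D\ne0$ is in the kernel. Let $j$ be the smallest index with $d_j\ne0$, and put
$$r=r_{j,S_j},\qquad P=P_{S_j},\qquad g=\sum_{l\in J}d_l\langle r,x_l\rangle e_l.$$
Since $r$ vanishes on $J$, formula (9) reduces to $\dot r=(I-P)g$. By assumption $\dot r$ vanishes on $J$, and $g$ is supported on $J$. Therefore
$$|(I-P)g|^2=\langle g,\dot r\rangle=0.$$
So $g=Pg$, and
$$\langle x_j,g\rangle=\langle Px_j,g\rangle=\langle r,g\rangle=0.$$

On the other hand, $x_j$ is supported on the indices $l\le j$, because $A_0^{-1}$ is lower triangular. The vector $g$ is supported on the indices $l\ge j$, by the choice of $j$. Using (1),
$$\langle x_j,g\rangle=x_j(j)\,g(j)=\frac{d_j|r|^2}{(A_0)_{jj}}\ne0,$$
a contradiction.

At every zero, then, some $|J|$ components of the map have independent differentials. By the implicit function theorem, the zero set lies locally in a submanifold of codimension $|J|$.

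**Part (b).** Fix a point of the set. For $j,l\in J$, let $T_{jl}$ be the derivative of $r_{j,S_j}(j)$ in the direction $D=(A_0)_{ll}e_le_l^T$. With $r=r_{j,S_j}$ and $P=P_{S_j}$, formula (9) gives
$$T_{jl}=(A_0)_{ll}\Big[\langle r,x_l\rangle(I-P)_{jl}-r(l)\langle Px_l,e_j\rangle\Big].$$
For $l\in J$ we have $(A_0)_{ll}|x_l|\le|w_l||x_l|\le\sqrt\nu$. Hence
$$|T_{jl}|\le\sqrt\nu\,\big(|r|\,|(I-P)_{jl}|+|r(l)|\big),$$
and the $j$-th row of $T$ has norm at most $2\sqrt\nu\,|r|$.

Since $r(j)=0$, the diagonal entry is $T_{jj}=(A_0)_{jj}|r|^2(I-P)_{jj}$. Also
$$\frac1{(A_0)_{jj}}=x_j(j)=\langle x_j-r,e_j\rangle=\langle x_j,(I-P)e_j\rangle\le|x_j|\sqrt{(I-P)_{jj}},$$
and $|r|\ge1/|w_j|$ by (1). Together with $(A_0)_{jj}\le|w_j|$, these give
$$T_{jj}\ge\frac{|r|}{(A_0)_{jj}\,|w_j|\,|x_j|^2}\ge\frac{|r|}{\nu}.$$
Lemma II.1, with $\delta=1/(2\nu^{3/2})$, yields $\operatorname{rank}T\ge|J|/(4\nu^3)$. The implicit function theorem completes the proof as in part (a). ∎

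### B. Proof of the rank bound for (8)

Fix a tail $i$ with $J=J_i\ne\emptyset$, and write $q_j=q_{j,S_{ij}}$. Regard $\ker Q_i$ as a subspace of $\mathbb R^n$ supported on $J$, and let $\Pi$ be the orthogonal projector onto it. Then $\Pi q_j=0$ for all $j\in J$, and $\operatorname{tr}\Pi=|J|-\rho_i$.

Fix $j\in J$. Split $x_j=x'+x''$ and $w_j=w'+w''$, where $x'=\Pi x_j$ and $w'=\Pi w_j$. Put $\tau_j=\langle x',w'\rangle$. Then $\langle x'',w''\rangle=1-\tau_j$. By (1) and $\Pi q_j=0$, we also have $\langle q_j,x''\rangle\langle q_j,w''\rangle=1$.

The matrix $2q_jq_j^T-I$ is orthogonal. As in Buzano's inequality [21], it follows that
$$1+\tau_j=\big\langle(2q_jq_j^T-I)x'',\,w''\big\rangle\le|x''||w''|.$$
By Cauchy–Schwarz,
$$|x''||w''|\le|x_j||w_j|-|x'||w'|\le\sqrt\nu-\tau_j.$$
Hence $\tau_j\le(\sqrt\nu-1)/2$.

It remains to sum the $\tau_j$. Let $j,l\in J$ and $o\notin J$. If $(A_0)_{jo}(A_0^{-1})_{ol}\ne0$, there is a directed path of single-headed links from $l$ through $o$ to $j$. Both $l$ and $j$ are children of $i$, so the hypothesis on $G$ and the acyclicity of $E_1$ exclude this. The $J\times J$ block of $A_0A_0^{-1}=I$ therefore reads $(A_0)_{JJ}(A_0^{-1})_{JJ}=I$. Since $\Pi$ is supported on $J\times J$,
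$$\sum_{j\in J}\tau_j=\sum_{j\in J}(A_0^{-1}\Pi A_0)_{jj}=\operatorname{tr}\big((A_0^{-1})_{JJ}\,\Pi_{JJ}\,(A_0)_{JJ}\big)=\operatorname{tr}\Pi.$$
Thus $|J|-\rho_i\le|J|(\sqrt\nu-1)/2$, that is, $\rho_i\ge\frac12(3-\sqrt\nu)|J|$. ∎
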